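\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{B\arabic{assumption}}

\newcommand{\x}{\mathbf{x}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sa}{\mathsf{a}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\re}{Re}
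\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Tr}{Tr}

\title{Near Optimality of the Quantum Extended Kalman Filter\\ for Detectable Bosonic Systems at Large Photon Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantum extended Kalman filter (quantum EKF) replaces the stochastic master equation by finitely many scalar equations. The error bound of Emzir, Woolley and Petersen for this filter holds up to an exit time that is not estimated, and it assumes bounds on the Riccati solution and on the Taylor residuals.

We consider bosonic modes with polynomial Hamiltonian and couplings, under homodyne detection and photon counting, when the effective Planck constant $\hbar$ is small. We assume that dissipation confines the modes, and that the classical limit is detectable, with nonvanishing count rates, on a trapping region. If the filter starts in this region with a small error, then between times of order $\log(1/\hbar)$ and $e^{c/\hbar}$ its mean square error is $O(\hbar)$ and exceeds that of the optimal quantum filter by $O(\hbar^2)$. Examples show that neither the order $\hbar^2$ nor the exponential order of the horizon can be improved.

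If the region contains the classical attractor and the output separates the trajectories on it, a periodically restarted quantum EKF keeps this accuracy for all times after the transient, from every initial state with bounded moments.
\end{abstract}

\section{Introduction}

Feedback control of an open quantum system needs estimates of its observables in real time. The least squares estimate is given by Belavkin's filter \cite{Bel,BHJ07}. For a nonlinear system this is an equation for a density operator, and it becomes expensive when the modes hold many photons. Emzir, Woolley and Petersen \cite{EWP} proposed the quantum EKF as a substitute whose size does not depend on the photon number.

Their convergence result \cite[Theorem 3.2]{EWP} bounds the quadratic error until the error first leaves a small ball. It assumes that the Riccati solution stays bounded above and below, and that the Taylor residuals are bounded by the squared error in the semi-norm of the state. Its proof also needs the noise matrix $Q-SR^{-1}S^\top$ to be positive definite. The first two conditions concern the unknown solution. The third fails in the Kerr example of \cite{EWP}; see Remark \ref{rem:Q}. The exit time is not estimated, and the bound is not compared with the error of the optimal filter. The robust variant \cite[Theorem 3.3]{EWP}, later applied in \cite{YDP}, avoids the third condition by altering the Riccati equation.

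Gaussian approximations of quantum trajectories have been supported by moment expansions and simulations \cite{BHJ03,VW,LDF}. Other finite descriptions include projection filters \cite{vHM,GZP}, exact closures for Hamiltonians that are polynomial in the measured quadratures \cite{Em1}, and an expansion for the Kerr oscillator under ideal heterodyne detection \cite{Em2}. For linear time-invariant quantum systems, detectability is known to govern the Riccati equation \cite{WD,BQD}. In the classical theory, Picard \cite{Pic} gave conditions under which the EKF is asymptotically optimal for small noise, and Del Moral and Gerber \cite{DG} recently obtained time-uniform bounds for linearized filters of nearly affine models. We know of no earlier proof that the quantum EKF is close to optimal for a general class of nonlinear systems.

Two difficulties arise in the quantum case. First, the error is an operator, so the process cannot be stopped when the error becomes large, and the equations for its moments do not close. We use a Fermi function of a quadratic Lyapunov operator instead of a stopping argument. This combines exponential weights in the manner of Agmon \cite{Ag} with the dissipation property of Lindblad generators \cite{Lin}. Second, there is no signal path on which to condition. We compare the two filters by showing that, up to a small remainder, the error acts on the wave function as a vector which contributes nothing to the observed state. This step plays the role of the integration by parts on Wiener space in Picard's work.

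In this article we treat polynomial bosonic systems with dissipative confinement, in the regime where the inverse photon number scale $\hbar$ is small. Theorem \ref{thm:main} replaces the assumptions of \cite{EWP} by detectability of the classical limit on a trapping region, and keeps the standard Riccati equation. For a small initial error it gives
\begin{equation}\label{eq:ratio}
\PP|\x_t-\hat x_t|^2\le(1+C\hbar)\,\PP|\x_t-\pi_t(\x)|^2\le C'\hbar
\end{equation}
when $C\log(1/\hbar)\le t\le e^{c/\hbar}$. Here $\hat x_t$ is the quantum EKF and $\pi_t$ is the optimal filter. The theorem also identifies the Riccati solution with the conditional error covariance to leading order. Under a further global condition on the classical output, Theorem \ref{thm:global} gives a restarted filter that satisfies \eqref{eq:ratio} for all $t\ge C\log(1/\hbar)$ without any initial estimate. Proposition \ref{prop:sharp} shows that this is false without restarts. Our results do not cover finite-level systems, or photon counting at vanishing intensity.

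Section 2 describes the model and collects some operator estimates. Section 3 contains the Riccati analysis, the convergence analysis, the comparison with the optimal filter and the restarted filter. Section 4 gives examples, and Section 5 concludes.

\subsection{Notation}

The quadratures of $n$ modes form the vector $\x=(q_1,p_1,\dots,q_n,p_n)^\top$, with $[x_j,x_k]=i\hbar J_{jk}$ and $J^\top=J^{-1}=-J$. We write $|\x|^2=\sum_jx_j^2$ and $N=1+|\x|^2$. Thus $|\x|$ of order one corresponds to about $1/\hbar$ photons. The coherent state centred at $z\in\mathbb{R}^{2n}$ is $|z\rangle$.

A star denotes the operator adjoint and a bar the complex conjugate. For an operator, $\re X=(X+X^*)/2$ and $\im X=(X-X^*)/2i$. Operator inequalities are inequalities of forms on the Schwartz space. Positive constants $c,C,C_m$ may change from line to line and never depend on $\hbar$ or on time. Throughout, $\hbar$ is sufficiently small.

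\section{Preliminary}

Let the Hamiltonian $\HH=\HH^*$ and the finitely many couplings $\LL_k$ be fixed polynomials in $\x$ and $\hbar$. A constant scattering matrix is absorbed into the couplings. The generator is
\[
\cL(X)=\frac i\hbar[\HH,X]+\frac1{2\hbar}\sum_k\bigl(\LL_k^*[X,\LL_k]+[\LL_k^*,X]\LL_k\bigr).
\]
Setting $\hbar=0$ and replacing $\x$ by $z\in\mathbb{R}^{2n}$ turns $\HH$ and $\LL_k$ into polynomials $\mathcal E(z)$ and $\ell_k(z)$. It turns $\cL(\x)$ into
\begin{equation}\label{eq:f}
f=J\Bigl(\nabla\mathcal E-\sum_k\im(\bar\ell_k\nabla\ell_k)\Bigr).
\end{equation}
A \emph{trajectory} is a solution of $\dot z=f(z)$, and $\Phi_t$ is the flow.

\begin{assumption}[Confinement]\label{B1}
There is an integer $\nu\ge1$ with the following properties. The Hamiltonian is the sum of a polynomial that commutes with $N$ and a polynomial of degree at most $2\nu$ in $\x$. Each $\LL_k$ commutes with $N$ or has degree at most $\nu$. Finally, $z^\top f(z)\le C-c|z|^{2\nu}$.
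\end{assumption}

\begin{lemma}\label{lem:N}
Under \ref{B1}, $\cL(N^m)\le C_m-cN^{m+\nu-1}$ for every integer $m\ge1$.
\end{lemma}

\begin{proof}
The terms that commute with $N$ drop out. A commutator supplies a factor $\hbar$ and lowers the degree by two. Hence $\cL(N^m)$ is a polynomial in $\x$ and $\hbar$ of degree at most $2m+2\nu-2$ in $\x$. Its part of that degree is $m|z|^{2m-2}$ times the leading part of $\cL(N)$. The latter differs from the leading part of $2z^\top f$ by $O(\hbar)|z|^{2\nu}$, so it is negative definite.

For small $c$, the anti-normally ordered symbol of $\cL(N^m)+cN^{m+\nu-1}$ therefore has bounded coefficients and a uniformly negative leading part. It is bounded above by some $C_m$. The operator is the integral of this symbol against the resolution of the identity $(2\pi\hbar)^{-n}|z\rangle\langle z|\,dz$, so it obeys the same bound.
\end{proof}

Each channel is homodyned, counted or unobserved. An inefficient detector is represented by splitting a channel in two. We regard an unobserved channel as homodyned with its record withheld, and call both kinds \emph{diffusive}. Put
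\[
\mathsf h_k=\LL_k+\LL_k^*,\quad h_k=2\re\ell_k\quad\text{(diffusive)},\qquad
\mathsf h_k=\LL_k^*\LL_k,\quad h_k=|\ell_k|^2\quad\text{(counted)}.
\]
The record $y_k$ of a counted channel is $\hbar$ times the number of counts. The vectors $y$ and $h$ contain only the observed channels.

The initial state is a random unit vector $\psi_0$, measurable for a $\sigma$-field $\mathscr F_0$, which allows mixed states. We always assume that it has \emph{bounded moments}: $\mathbb E\langle\psi_0,N^m\psi_0\rangle\le C_m$ for all $m$, uniformly in $\hbar$. The filtration $\mathscr F_t$ is generated by $\mathscr F_0$ and all the records. The observer's filtration $\Y_t$ is generated by $y$ and some $\Y_0\subset\mathscr F_0$.

We use linear quantum trajectories, in which the reference statistics can be chosen freely \cite{WM}. Let $\alpha_k(t)$ be bounded complex $\Y_t$-predictable processes, bounded away from zero on counted channels. Define $M_k$, $\sigma_k$ and $\sL_k$ by
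\begin{align*}
dy_k&=2\re\alpha_k\,dt+\sqrt\hbar\,dM_k, &\sigma_k&=0, &\sL_k&=\frac{\LL_k-\alpha_k}{\sqrt\hbar} &&\text{(diffusive)},\\
dy_k&=|\alpha_k|^2dt+\sqrt\hbar\,|\alpha_k|\,dM_k, &\sigma_k&=\frac{\sqrt\hbar}{|\alpha_k|}, &\sL_k&=\frac{|\alpha_k|}{\alpha_k}\,\frac{\LL_k-\alpha_k}{\sqrt\hbar} &&\text{(counted)}.
\end{align*}
Under the reference measure $\mathbb Q$, the diffusive $M_k$ are independent Wiener processes, and the counts have intensities $|\alpha_k|^2/\hbar$ and no common jumps. So the $M_k$ are martingales with $d[M_j,M_k]=\delta_{jk}(dt+\sigma_k\,dM_k)$. The unobserved $M_k$ are independent of $\mathscr F_0$ and $y$. The wave function solves
\begin{equation}\label{eq:SSE}
d\psi=\cS\psi:=\sG\psi\,dt+\sum_k\sL_k\psi\,dM_k,\qquad
\sG=-\frac i\hbar\Bigl(\HH-\sum_k\im(\bar\alpha_k\LL_k)\Bigr)-\frac12\sum_k\sL_k^*\sL_k .
\end{equation}
Integrands are always taken at $t-$. For every choice of $\alpha$,
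\begin{equation}\label{eq:gauge}
\sG^*X+X\sG+\sum_k\sL_k^*X\sL_k=\cL(X).
\end{equation}
The physical state and the optimal filter are
\[
\PP(X_t)=\EQ\langle\psi_t,X_t\psi_t\rangle,\qquad
\pi_t(X)=\frac{\EQ[\langle\psi_t,X\psi_t\rangle\mid\Y_t]}{\EQ[\|\psi_t\|^2\mid\Y_t]}.
\]
The index $t$ on an operator indicates the time at which it is evaluated. We write $\PP\{X_t>u\}$ for the state of a spectral projection. On $\mathscr F_t$, $\PP$ is the probability measure $\|\psi_t\|^2d\mathbb Q$.

The usual choice is $\alpha_k=0$ on diffusive channels and $\alpha_k=1$ on counted ones. To pass to another choice, let $\varsigma_t$ be the scalar solution of the usual equation with $(\HH,\LL_k)$ replaced by $(0,\alpha_k)$ and $\varsigma_0=1$. By the formulas of It\^o and Girsanov, the new wave function and measure are $\psi/\varsigma$ and $|\varsigma|^2d\mathbb Q$. Hence $\PP$ and $\pi_t$ do not depend on $\alpha$.

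Call an adapted process $\phi$ \emph{regular} if all the norms $\sup_{s\le t}(\EQ\|N^m\phi_s\|^2)^{1/2}$ are finite. The next lemma is the Galerkin argument used in the diffusive case in \cite{MR}. We include it because the approximation is needed later.

\begin{lemma}\label{lem:wp}
Assume \ref{B1}. Let $A$ be a bounded predictable matrix, let $u,u_k$ be regular, and let $\phi_0$ have finite norms. Then the system
\[
d\phi=\cS\phi+(A\phi+u)\,dt+\sum_ku_k\,dM_k
\]
has a unique regular solution. It is the limit, in all these norms, of the solutions of the finite-dimensional systems in which $\sG$ and $\sL_k$ are compressed to $\{N\le j\}$ and the data are replaced by any approximations with values in that subspace that converge in all the norms.
\end{lemma}

\begin{proof}
Fix $\hbar$; in this proof constants may depend on it. By \eqref{eq:gauge} and Lemma \ref{lem:N}, $\cS$ contributes at most $C_m\langle\phi,N^m\phi\rangle$ to the drift of $\langle\phi,N^m\phi\rangle$. Compression can only decrease this contribution. In the terms containing $u$ or $u_k$, move all the operators onto the data. Gronwall's inequality then bounds each norm of a truncated or regular solution by finitely many norms of the data, uniformly in $j$. This gives uniqueness. It also shows that the truncated solutions solve the full system up to forcing terms that tend to zero in every norm. The same estimate applied to their differences gives convergence.
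\end{proof}

Lemmas \ref{lem:N} and \ref{lem:wp} give the a priori bounds
\begin{equation}\label{eq:apriori}
\sup_{t\ge0}\PP(N_t^m)\le C_m .
\end{equation}

We next describe the Taylor residuals. Let $z$ range over a bounded set and put $\xi=(\x-z)/\sqrt\hbar$, so that $[\xi_j,\xi_k]=iJ_{jk}$. Let $V=\xi^\top\Lambda\xi$, where $\Lambda$ is real symmetric and $cI\le\Lambda\le CI$.

\begin{definition}
We write $X=O_r$ if $X=\sum_{j\ge1}\hbar^{j/2}X_j$, where $X_j$ is a combination of monomials in $\xi$ of degree at most $j+r$ whose coefficients have total modulus at most $C^j/j!$. The residual is \emph{finite} if $j$ runs over a fixed finite range.
\end{definition}

\begin{lemma}\label{lem:res}
We have $V\ge c$, and
\begin{align*}
\|X\phi\|^2&\le C\langle\phi,\hbar V^{r+1}e^{\hbar V}\phi\rangle &&\text{if }X=O_r,\ r=0,1,\\
|\langle\phi,X\phi\rangle|^2&\le C\langle\phi,V\phi\rangle\,\langle\phi,\hbar V^2e^{\hbar V}\phi\rangle &&\text{if }X=O_2 .
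\end{align*}
For a finite residual, $e^{\hbar V}$ can be replaced by a fixed power $(1+\hbar V)^p$.
\end{lemma}

\begin{proof}
In Williamson's normal form, $V$ is a sum of oscillators with frequencies in $[c,C]$, and $\xi$ is a bounded combination of their ladder operators. Hence $V\ge c$, and a monomial $Y$ of degree at most $j$ satisfies
\begin{equation}\label{eq:ladder}
\|Y\phi\|^2\le C^j\langle\phi,(V+j)^j\phi\rangle .
\end{equation}
For $v\ge c$, the inequality $s^{j-1}\le(j-1)!\,e^s$ with $s=\hbar(v+j+r)$ gives
\[
\hbar^j(v+j+r)^{j+r}\le C^jj!\;\hbar v^{r+1}e^{\hbar v}.
\]
Since $\sum_jC^j/\sqrt{j!}$ converges, the first bound follows. For finitely many $j$ use $s^{j-1}\le C(1+\hbar v)^p$ instead. For the second bound, write $X=X'_0+\sum_i\xi_iX'_i$ with all $X'_i=O_1$, and move $\xi_i$ to the left.
\end{proof}

\section{Main Statement}

\subsection{The filter and its Riccati equation}

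Let $c_k=a_k+ib_k$, with $a_k,b_k$ real, equal $\nabla\ell_k$ on diffusive channels and $(|\ell_k|/\ell_k)\nabla\ell_k$ on counted ones. Let $F$ and $H$ be the Jacobians of $f$ and $h$. Let $R$ be diagonal, with entry $1$ for a homodyned channel and $|\ell_k|^2$ for a counted one. Put
\[
Q=\sum_kJ(a_ka_k^\top+b_kb_k^\top)J^\top,
\]
and let $S$ have the columns $-R_{kk}^{1/2}Jb_k$ for observed $k$. Then $\hbar Q$, $\hbar R$ and $\hbar S$ are the noise covariances of \cite{EWP} to leading order in $\hbar$. Taking all coefficients to leading order removes the ordering ambiguity in evaluating them at a commutative estimate.

The quantum EKF is
\begin{equation}\label{eq:EKF}
\begin{gathered}
d\hat x=f\,dt+K(dy-h\,dt),\qquad K=(PH^\top+S)R^{-1},\\
\dot P=FP+PF^\top+Q-KRK^\top,
\end{gathered}
\end{equation}
with coefficients evaluated at $\hat x$. Its estimate of the error covariance is $\hbar P$.

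\begin{assumption}[Detectability]\label{B2}
There is a compact set $\cK$ such that $\Phi_t(\cK)\subset\operatorname{int}\cK$ for $t>0$, and $\ell_k\neq0$ on $\cK$ for counted channels. Along every trajectory $z(t)$, $t\le0$, contained in $\cK$, the only bounded solution of
\begin{equation}\label{eq:invisible}
\dot v=F(z)v,\qquad H(z)v=0
\end{equation}
on $t\le0$ is $v=0$.
\end{assumption}

Without counted channels, a large ball has the trapping property by \ref{B1}. The condition on \eqref{eq:invisible} is necessary for any gain to make the linearized error uniformly exponentially stable, because a solution of \eqref{eq:invisible} solves $\dot v=(F-KH)v$ for every $K$.

We start \eqref{eq:EKF} from a $\Y_0$-measurable $\hat x_0\in\cK$ and a fixed $P_0$ with $P_0+\frac i2J\ge0$, for instance $P_0=I/2$. For a small constant $\eta>0$, define
\[
\tau=\inf\Bigl\{t:\ \Bigl|\int_s^tK(dy-h\,du)\Bigr|\ge\eta\ \text{ for some }s\in[(t-1)^+,t]\Bigr\},
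\]
and hold $\hat x$ and $P$ constant after $\tau$. This stopping time is computed from the record alone. We will show that it is exponentially large. From now on we take $\alpha_k(t)=\ell_k(\hat x_{t-})$ and write
\[
\tx_t=\x-\hat x_t,\qquad \xi=\tx_t/\sqrt\hbar,\qquad A=F-KH .
\]

Let $\kappa_k=2Pa_k-Jb_k$ for observed $k$, and $\kappa_k=0$ otherwise. The observed $\kappa_k$ are the columns of $KR^{1/2}$, and the rows of $R^{-1/2}H$ are $2a_k^\top$. Let $G=\nabla^2\mathcal E-\sum_k\im(\bar\ell_k\nabla^2\ell_k)$. Differentiating \eqref{eq:f} and rewriting \eqref{eq:EKF} gives, up to $\tau$,
\begin{equation}\label{eq:A}
A=JG+\sum_k\bigl(J(a_kb_k^\top-b_ka_k^\top)-2\kappa_ka_k^\top\bigr),\qquad
d\xi=-\hbar^{-1/2}f\,dt-\sum_k\kappa_k\,dM_k .
\end{equation}

\begin{lemma}\label{lem:alg}
Put $\Gamma=P+\frac i2J$, $T=2i\Gamma J=I+2iPJ$, $\beta_k=iJc_k-\kappa_k$ and $w_k=T\beta_k$. Then $\re w_k=0$ for observed $k$, and before $\tau$,
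\begin{align}
\dot\Gamma&=A\Gamma+\Gamma A^\top+\sum_k\bar\beta_k\beta_k^\top,\label{eq:Gamma}\\
\dot T+TA-AT&=\sum_k(w_k\bar c_k^\top-\bar w_kc_k^\top).\label{eq:T}
\end{align}
\end{lemma}

\begin{proof}
We have $\re w_k=2Pa_k-Jb_k-\kappa_k$, which gives the first claim. Put $u_k=Jb_k+\kappa_k$, so that $\beta_k=iJa_k-u_k$. Completing the square in \eqref{eq:EKF} gives
\begin{equation}\label{eq:Joseph}
\dot P=AP+PA^\top+\sum_k\bigl(Ja_k(Ja_k)^\top+u_ku_k^\top\bigr).
\end{equation}
From \eqref{eq:A},
\[
AJ+JA^\top=2\sum_k\bigl(u_k(Ja_k)^\top-Ja_ku_k^\top\bigr)=i\sum_k(\bar\beta_k\beta_k^\top-\beta_k\bar\beta_k^\top).
\]
These are the real and imaginary parts of \eqref{eq:Gamma}. Since $A^\top J+JA=-J(AJ+JA^\top)J$ and $2I-T=\bar T$,
\[
\dot T+TA-AT=2i\sum_k\bar\beta_k\beta_k^\top J-T(AJ+JA^\top)J
=i\sum_k(\bar w_k\beta_k^\top+w_k\bar\beta_k^\top)J .
\]
Now $i\beta_k^\top J=-c_k^\top-i\kappa_k^\top J$ and $i\bar\beta_k^\top J=\bar c_k^\top-i\kappa_k^\top J$. For each $k$, either $\re w_k=0$ or $\kappa_k=0$, and \eqref{eq:T} follows.
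\end{proof}

\begin{remark}\label{rem:Q}
The definitions give
\[
\tilde Q:=Q-SR^{-1}S^\top=\sum_kJa_k(Ja_k)^\top+\sum_{k\text{ unobserved}}Jb_k(Jb_k)^\top\ge0 .
\]
With one perfectly detected channel per mode, as in the first example of \cite{EWP}, this $2n\times2n$ matrix has rank at most $n$. In the next lemma the uncertainty relation takes the place of its positivity. That quantum back-action can replace a classical noise condition was observed for time-invariant linear systems in \cite{WD}.
\end{remark}

\begin{lemma}\label{lem:Ric}
Assume \ref{B2}, and let $\eta$ be small enough. Then \eqref{eq:EKF} has a solution up to $\tau$, the estimate stays in a fixed compact set on which $R>0$, and $cI\le P_t\le CI$. There are $\gamma>0$ and a $\Y_t$-adapted symmetric matrix $\Lambda_t$, with $\Lambda_0=I$, such that before $\tau$
\begin{equation}\label{eq:Lambda}
cI\le\Lambda\le CI,\qquad |\dot\Lambda|\le C,\qquad \dot\Lambda+A^\top\Lambda+\Lambda A\le-8\gamma\Lambda .
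\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1.} Consider solutions of \eqref{eq:invisible} on intervals $[0,t]$, along trajectories in $\cK$. They satisfy $|v(s)|\le C|v(0)|$ with a uniform $C$. Otherwise, normalize a violating sequence at the times where $|v|$ is largest and shift those times to $0$. The original times tend to infinity, so a subsequence converges to a nonzero bounded solution on $t\le0$, contrary to \ref{B2}. Given this bound, the same argument at the right endpoint provides $t_1$ such that $|v(t_1)|\le\frac14|v(0)|$ for all solutions on $[0,t_1]$. By compactness of $\cK$ and of the unit sphere, every solution of $\dot v=Fv$ along a trajectory in $\cK$ satisfies
\[
|v(t_1)|\le\tfrac13|v(0)|+C\|Hv\|_{L^2(0,t_1)} .
\]

\emph{Step 2.} We work before $\tau$ and within the interval of existence; the bounds below exclude explosion. The set $\Phi_{t_1}(\cK)$ is compact in $\operatorname{int}\cK$. For small $\eta$, Gronwall's inequality and induction show that $\hat x_{jt_1}\in\cK$, and that on $[jt_1,(j+1)t_1]$ the estimate stays within $C\eta$ of the trajectory from $\hat x_{jt_1}$.

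Evaluate the coefficients at $\hat x$ and let $\dot v=Fv+u$. For small $\eta$, Step 1 gives
\[
|v((j+1)t_1)|\le\tfrac12|v(jt_1)|+C\|Hv\|_{L^2}+C\|u\|_{L^2},
\]
with norms over that interval. Summing, and using Gronwall's inequality on incomplete intervals, we obtain
\begin{equation}\label{eq:IOSS}
|v(t)|^2+\int_s^t|v|^2\le C|v(s)|^2+C\int_s^t\bigl(|Hv|^2+|u|^2\bigr).
\end{equation}

\emph{Step 3.} By \eqref{eq:Gamma}, $\Gamma_t\ge0$, and hence $P_t>0$. The sum in \eqref{eq:Joseph} equals $\tilde Q+PH^\top R^{-1}HP$. Solve $\dot\lambda=-A^\top\lambda$ backwards from an arbitrary $\lambda(t)$ and put $v=P\lambda$. Then
\[
\dot v=Fv-SR^{-1}Hv+\tilde Q\lambda,\qquad
\frac d{ds}\lambda^\top P\lambda=\lambda^\top\tilde Q\lambda+|R^{-1/2}Hv|^2 .
\]
Thus \eqref{eq:IOSS} on $[0,t]$ gives $|P_t\lambda(t)|^2\le C\lambda(t)^\top P_t\lambda(t)$, that is, $P_t\le CI$. For real unit vectors $v$, positivity of $\Gamma$ gives $(v^\top Pv)((Jv)^\top PJv)\ge\frac14$. Hence $P_t\ge cI$. The gain is bounded, so a jump of $\hat x$ at $\tau$ is $O(\hbar)$.

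\emph{Step 4.} If $\dot v=Av$, then $\frac d{dt}v^\top P^{-1}v\le-|R^{-1/2}Hv|^2$. Using \eqref{eq:IOSS} with $u=-KHv$, we get $\int_s^t|v|^2\le C|v(s)|^2$. Since $v^\top P^{-1}v$ decreases, $(t-s)|v(t)|^2\le C|v(s)|^2$. Iterating gives $|v(t)|\le Ce^{-5\gamma(t-s)}|v(s)|$ for some $\gamma>0$. The solution of
\[
\dot X=AX+XA^\top+8\gamma X+I,\qquad X_0=I,
\]
is therefore bounded above. It is bounded below because $A$ is bounded. Take $\Lambda=X^{-1}$.
\end{proof}

\subsection{Convergence analysis}\label{sec:conv}

We assume \ref{B1} and \ref{B2}. The arguments of this subsection use only the boundedness of the coefficients along $\hat x$, together with \eqref{eq:A} and \eqref{eq:Lambda}. The Lyapunov operator is $V_t=\xi^\top\Lambda_t\xi$.

Expanding at $\hat x$ gives, with finite residuals and a real scalar $\vartheta$,
\begin{equation}\label{eq:Taylor}
\begin{aligned}
\sL_k&=c_k^\top\xi+O_1,\\
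\sG&=i\vartheta-i\hbar^{-1/2}f^\top J\xi-\tfrac i2\xi^\top G\xi-\tfrac12\sum_k(\bar c_k^\top\xi)(c_k^\top\xi)+O_2 .
\end{aligned}
\end{equation}
We compute the generator in the frame that moves with the estimate. The computation is the one behind the feedback master equation \cite{WM}. Translations act by $X(\xi-v)=e^{-iv^\top J\xi}X(\xi)e^{iv^\top J\xi}$. Put
\begin{gather*}
E_k=\kappa_k^\top J\xi,\qquad D_k=\int_0^1e^{is\sigma_kE_k}\bigl(iE_k\sL_k-(1-s)E_k^2\bigr)\,ds,\\
\tilde\sL_k=\sL_k+iE_k+\sigma_kD_k,\qquad \tilde\sG=\sG-i\vartheta+i\hbar^{-1/2}f^\top J\xi+\sum_kD_k .
\end{gather*}
Before $\tau$, the drift of $\langle\psi,X(\xi)\psi\rangle$ is $\langle\psi,\tilde\cL(X)\psi\rangle$, where
\[
\tilde\cL(X)=\tilde\sG^*X+X\tilde\sG+\sum_k\tilde\sL_k^*X\tilde\sL_k,\qquad \tilde\cL(1)=0 .
\]
For a diffusive channel this is It\^o's formula, with $D_k=iE_k\sL_k-\frac12E_k^2$. A count occurs at rate $\sigma_k^{-2}$ and acts in the moving frame by $e^{i\sigma_kE_k}(1+\sigma_k\sL_k)=1+\sigma_k\tilde\sL_k$. Its compensator adds $-\sigma_k^{-1}(\sL_k+iE_k)$ to $\sG$. These two contributions give the stated formula.

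The terms of order $\hbar^{-1/2}$ cancel in $\tilde\sG$. So $\tilde\sG$ is a quadratic polynomial in $\xi$ plus $O_2$, and $\tilde\sL_k$ is a linear one plus $O_1$. Let $\cL_0$ be the generator obtained by dropping these residuals. The commutation relations and \eqref{eq:A} give $\cL_0(1)=0$ and
\[
\cL_0(\xi)=JG\xi+\sum_k\Bigl(\tfrac i2J(c_k\bar c_k^\top-\bar c_kc_k^\top)-\kappa_k(c_k+\bar c_k)^\top\Bigr)\xi=A\xi .
\]
The It\^o correction in $\cL_0(\xi_i\xi_j)$ is a bounded scalar. With $\dot V=\xi^\top\dot\Lambda\xi$, \eqref{eq:Lambda} therefore gives
\begin{equation}\label{eq:L0}
\dot V+\cL_0(V)\le C-8\gamma V .
\end{equation}

Let $g(v)=(1+e^{-\theta v})^{-1}$. It\^o's formula applies to $\langle\psi,g(V-u)\psi\rangle$ because $\psi$ is regular. Indeed, the dependence on $\hat x$ is through Weyl operators. Differentiability in $\Lambda$ follows from Fourier inversion and Duhamel's formula for $e^{isV}$, since $g'$ is a Schwartz function and $e^{isV}$ is bounded on the domain of each $N^m$, uniformly in $s$. That formula also shows that the matrix elements of $\partial_tg(V-u)$ between eigenvectors of $V$ are those of $\dot V$, multiplied by divided differences of $g(\cdot-u)$.

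\begin{lemma}\label{lem:diss}
For a sufficiently small constant $\theta>0$ and every real $u$, before $\tau$,
\begin{equation}\label{eq:diss}
(\partial_t+\tilde\cL)\,g(V-u)\le g'(V-u)\,\omega(V),\qquad \omega(v)=C-4\gamma v+C\hbar v^2e^{\hbar v}.
\end{equation}
\end{lemma}

\begin{proof}
For $\hbar<\theta$, both sides are continuous forms on the Schwartz space. It suffices to work on finite combinations of eigenvectors of $V$. Let $W=e^{\theta(V-u)}$ and $X^\theta=W^{1/2}XW^{-1/2}$. This conjugation replaces $\xi$ by $e^{-i\theta J\Lambda}\xi$, so it preserves the classes $O_r$. By Lemma \ref{lem:res}, all the series below converge on these vectors.

Put $B=(1+W)^{-1}$, so that $g(V-u)=1-B$. Expanding and using $\tilde\cL(1)=0$ gives
\[
\tilde\cL(B)+B\tilde\cL(W)B=\sum_k[B,\tilde\sL_k]^*B^{-1}[B,\tilde\sL_k]\ge0 .
\]
Together with the formula for $\partial_tg$, this yields
\begin{gather}
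(\partial_t+\tilde\cL)\,g(V-u)\le BW^{1/2}\,\mathcal P_\theta\,W^{1/2}B,\label{eq:concave}\\
\mathcal P_\theta=\int_{-\theta/2}^{\theta/2}e^{sV}\dot Ve^{-sV}ds+2\re\tilde\sG^\theta+\sum_k(\tilde\sL_k^\theta)^*\tilde\sL_k^\theta .\notag
\end{gather}

Without the residuals, $\mathcal P_\theta$ is a polynomial of degree two in $\xi$ whose coefficients have bounded second derivatives in $\theta\in[0,1]$. It vanishes at $\theta=0$, where its derivative is $\dot V+\cL_0(V)$. By \eqref{eq:L0}, it is at most $\theta(C-8\gamma V)+C\theta^2V$. Fix $\theta$ with $C\theta\le2\gamma$. By Lemma \ref{lem:res} and Young's inequality, the terms containing residuals are at most $2\gamma\theta V+C\hbar V^2e^{\hbar V}$. Hence $\mathcal P_\theta\le\theta\omega(V)$. Since $\theta WB^2=g'(V-u)$, the lemma follows from \eqref{eq:concave}.
\end{proof}

Let $v_0=2\delta^2/\hbar$, where $\delta>0$ is so small that $\omega(v)\le C-3\gamma v$ for $v\le2v_0$. It will be decreased once more in Lemma \ref{lem:record}. For a small constant $c$, define
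\begin{equation}\label{eq:eps}
\varepsilon=\PP\{|\tx_0|>\delta\}+e^{-c/\hbar},\qquad \varepsilon_t=(1+t)\,\varepsilon^{1/4}.
\end{equation}

\begin{proposition}\label{prop:tail}
For $t\ge0$, $0\le u\le v_0$ and integers $m\ge1$,
\begin{align}
\PP\{V_t>u,\ t<\tau\}&\le2\PP\{V_0>\tfrac12ue^{\gamma t}\}+Ce^{-\theta u/4}+C(1+t)\varepsilon,\label{eq:tail}\\
\PP\bigl((\hbar V_t)^m\one_{t<\tau}\bigr)&\le C_m\bigl(e^{-m\gamma t}\,\PP|\tx_0|^{2m}+\hbar^m+\varepsilon_t\bigr).\label{eq:mom}
\end{align}
\end{proposition}

\begin{proof}
In \eqref{eq:tail} we may assume that $u$ exceeds a large constant. Use the moving level $u_s=\min(ue^{\gamma(t-s)},v_0)$ for $s\le t$. Since $-\dot u_s\le\gamma u_s$, the drift of $g(V_s-u_s)$ is at most the function
\[
g'(v-u_s)\bigl(\omega(v)+\gamma u_s\bigr)
\]
evaluated at $v=V_s$. For $u_s/2\le v\le2v_0$ this function is nonpositive. For $v\le u_s/2$ we have $g'\le\theta e^{-\theta u_s/2}$, and for $v\ge2v_0$ we have $g'\le\theta e^{-\theta v/2}$. So for $\hbar\le\theta/8$ the function is at most $Ce^{-\theta u_s/4}$ on the whole spectrum. Integrating up to $t\wedge\tau$ gives
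\[
\PP\bigl(g(V_t-u)\one_{t<\tau}\bigr)\le\PP\bigl(g(V_0-u_0)\bigr)+Ce^{-\theta u/4}+Cte^{-\theta v_0/4}.
\]
Now use $\frac12\one_{v>u}\le g(v-u)\le\one_{v>u/2}+e^{-\theta u/2}$ and $\hbar V_0=|\tx_0|^2$. This proves \eqref{eq:tail}.

By \eqref{eq:apriori}, all moments of $\hbar V_t$ are bounded. Taking $u=v_0$ and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:far}
\PP\bigl((1+\hbar V_t)^m\one_{V_t>v_0}\one_{t<\tau}\bigr)\le C_m\bigl((1+t)\varepsilon\bigr)^{1/2}.
\end{equation}
Integrate \eqref{eq:tail} against $mu^{m-1}du$ over $[0,v_0]$, multiply by $\hbar^m$ and add \eqref{eq:far}. This gives \eqref{eq:mom}.
\end{proof}

To estimate $\tau$ we use Bernstein's inequality in the following form \cite[Lemma 2.1]{vdG}. Let $X$ be a locally square integrable martingale with $X_0=0$ and jumps bounded by $a$. Then the probability that $X_s\ge r$ and $\langle X\rangle_s\le b$ for some $s$ is at most $\exp(-r^2/(2ar+2b))$.

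\begin{lemma}\label{lem:record}
Let $\Theta$ be a bounded predictable matrix, and let $\eta'>0$. Suppose that $\delta$, and $c$ in \eqref{eq:eps}, are small enough in terms of $\eta'$ and the bound on $\Theta$. Then, outside an event of probability at most $C\varepsilon_t^2$, the integral $\int\Theta(dy-h(\hat x)\,ds)$ has norm less than $\eta'$ over every subinterval of $[0,t\wedge\tau]$ of length at most one.
\end{lemma}

\begin{proof}
Write $\langle X\rangle_\psi=\langle\psi,X\psi\rangle/\|\psi\|^2$. By Girsanov's theorem, $y_k-\int\langle\mathsf h_k\rangle_\psi\,ds$ is a local $(\PP,\mathscr F_t)$-martingale. Its jumps are at most $\hbar$. Its predictable variation has density $\hbar$ on homodyned channels and $\hbar\langle\mathsf h_k\rangle_\psi$ on counted ones.

The difference $\mathsf h_k-h_k(\hat x)$ is a finite $O_0$. With $Z=\langle(1+\hbar V)^{p+1}\one_{V>v_0}\rangle_\psi$, Lemma \ref{lem:res} gives
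\[
|\langle\mathsf h_k\rangle_\psi-h_k(\hat x)|\le C'(\delta^2+Z)^{1/2}\le C'(\delta+Z/\delta),
\]
where $C'$ does not depend on $\delta$. By \eqref{eq:far} and Markov's inequality, $\int_0^{t\wedge\tau}Z\,ds\le\delta^2$ outside an event of probability $C\varepsilon_t^2$.

When this bound holds, the drift of the integral over any of the subintervals is less than $\eta'/2$, if $\delta$ is small. Its martingale part has predictable variation at most $C\hbar$ on each interval $[j,j+2]\cap[0,t\wedge\tau]$. Bernstein's inequality and a sum over $j$ show that an increment of size $\eta'/2$ then has probability at most $C(1+t)e^{-c/\hbar}$.
\end{proof}

We now fix $\delta$ so that the lemma applies with $\Theta=K$ and $\eta'=\eta/2$.

\subsection{Comparison with the optimal filter}

The vector $T\xi\psi$ has $2n$ components in the Hilbert space. Because $T=I+2iPJ$,
\begin{equation}\label{eq:pair}
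\re\langle\psi,T\xi\psi\rangle=\langle\psi,\xi\psi\rangle,\qquad
\re\langle\xi_j\psi,(T\xi)_i\psi\rangle=\bigl\langle\psi,\bigl(\re(\xi_i\xi_j)-P_{ij}\bigr)\psi\bigr\rangle .
\end{equation}
It therefore measures the errors in both the mean and the covariance. It need not be small, since the observer's state may be mixed. We subtract from it the regular solution of
\begin{equation}\label{eq:chi}
d\chi=\cS\chi+A\chi\,dt+\sum_k\bigl(w_k(1+\sigma_k\sL_k)\psi\,dM_k-\bar w_k\sL_k\psi\,dt\bigr),\qquad\chi_0=0,
\end{equation}
where $A$ and $w_k$ are set to zero after $\tau$.

\begin{lemma}\label{lem:null}
Let $X$ be a symmetric polynomial in $\x$ with bounded $\Y_t$-measurable coefficients. Then $\EQ[\re\langle X\psi_t,\chi_t\rangle\mid\Y_t]=0$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:wp}, it is enough to treat the finite-dimensional truncations of \eqref{eq:SSE} and \eqref{eq:chi}. These are linear equations with bounded coefficients, so all moments exist. Put $\rho=|\psi\rangle\langle\psi|$ and, componentwise, $\Xi=|\chi\rangle\langle\psi|+|\psi\rangle\langle\chi|$. By It\^o's formula, the $k$th forcing term of \eqref{eq:chi} contributes to $d\Xi$ the expression
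\[
w_k(1+\sigma_k\sL_k)\rho(1+\sigma_k\sL_k)^*dM_k+\bigl(w_k\rho\sL_k^*-\bar w_k\sL_k\rho+\sigma_kw_k\sL_k\rho\sL_k^*\bigr)dt
\]
plus its adjoint. The operator $w_k\rho\sL_k^*-\bar w_k\sL_k\rho$ is anti-Hermitian. Moreover, $\re w_k=0$ on observed channels and $\sigma_k=0$ on the others. Hence
\[
d\Xi=\Bigl(A\Xi+\sG\Xi+\Xi\sG^*+\sum_k\sL_k\Xi\sL_k^*\Bigr)dt+\sum_k(\sL_k\Xi+\Xi\sL_k^*)\,dM_k+2\sum_{k\text{ unobserved}}(\re w_k)\rho\,dM_k .
\]
Condition on $\mathscr F_0$ and the observed record. By independence, this removes the integrals against the unobserved $M_k$ and commutes with the other integrals. The conditional expectation of $\Xi$ thus solves a homogeneous linear equation with zero initial value, and it vanishes. Take its trace against $X$.
\end{proof}

\begin{lemma}\label{lem:zeta}
The vector $\zeta=T\xi\psi-\chi$ satisfies
\[
\hbar\,\EQ\bigl(\|\zeta_t\|^2\one_{t<\tau}\bigr)\le C(e^{-\gamma t}+\hbar^2+\varepsilon_t).
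\]
\end{lemma}

\begin{proof}
All residuals in this proof are finite. By \eqref{eq:SSE}, \eqref{eq:A} and the product rule,
\begin{align*}
d(\xi\psi)=\cS(\xi\psi)&+\Bigl([\xi,\sG]-\hbar^{-1/2}f-\sum_k\kappa_k\sL_k\Bigr)\psi\,dt\\
&+\sum_k\bigl([\xi,\sL_k]-\kappa_k-\sigma_k\kappa_k\sL_k\bigr)\psi\,dM_k .
\end{align*}
By \eqref{eq:Taylor}, the bracket in the second line is $\beta_k+O_0$. The bracket in the first line is
\[
JG\xi-\sum_k\Bigl(\tfrac i2J(\bar c_kc_k^\top+c_k\bar c_k^\top)+\kappa_kc_k^\top\Bigr)\xi+O_1
=A\xi-\sum_k\beta_k\bar c_k^\top\xi+O_1 .
\]
Multiplying by $T$ and using \eqref{eq:T} gives
\[
d(T\xi\psi)=\cS(T\xi\psi)+\Bigl(AT\xi-\sum_k\bar w_kc_k^\top\xi+O_1\Bigr)\psi\,dt+\sum_k(w_k+O_0)\psi\,dM_k .
\]
Subtracting \eqref{eq:chi}, we find up to $\tau$
\[
d\zeta=\cS\zeta+A\zeta\,dt+\mathbf r\psi\,dt+\sum_k\mathbf r_k\psi\,dM_k,\qquad \mathbf r=O_1,\quad\mathbf r_k=O_0 .
\]

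Let $U=\langle\zeta,\Lambda\zeta\rangle$. Since $\cL(1)=0$, the term $\cS\zeta$ alone contributes no drift to $U$. By \eqref{eq:Lambda} and Lemma \ref{lem:res}, the drift of $U$ is at most
\begin{multline*}
-8\gamma U+2\re\Bigl\langle\Lambda\zeta,\Bigl(\mathbf r+\sum_k\sL_k^*\mathbf r_k\Bigr)\psi\Bigr\rangle+C\sum_k\|\mathbf r_k\psi\|^2\\
\le-\gamma U+C\langle\psi,\hbar V^2(1+\hbar V)^p\psi\rangle .
\end{multline*}
Integrate $\hbar e^{\gamma s}U_s$ up to $t\wedge\tau$, and use \eqref{eq:mom} for $2\le m\le p+2$. Since $\hbar\,\EQ U_0\le C\PP|\tx_0|^2\le C$,
\[
\hbar\,\EQ(U_t\one_{t<\tau})\le Ce^{-\gamma t}+C\int_0^te^{-\gamma(t-s)}\bigl(e^{-2\gamma s}+\hbar^2+\varepsilon_s\bigr)ds,
\]
which proves the lemma.
\end{proof}

Let $\Sigma_t$ be the true conditional second moment of the error, with entries $\pi_t(\re(\tilde x_i\tilde x_j))$.

\begin{theorem}\label{thm:main}
Assume \ref{B1} and \ref{B2}. There are constants $\eta,\delta,\gamma,c,\hbar_0>0$, depending only on the system, $\cK$ and $P_0$, with the following property. Let $\hbar\le\hbar_0$, let the initial state have bounded moments, and let $\hat x_0\in\cK$. Put
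\[
\varepsilon_t=(1+t)\bigl(\PP\{|\tx_0|>\delta\}+e^{-c/\hbar}\bigr)^{1/4}.
\]
Then the quantum EKF \eqref{eq:EKF}, stopped at $\tau$, satisfies $cI\le P_t\le CI$ and, for every $t\ge0$,
\begin{align}
\PP\{\tau\le t\}&\le C\varepsilon_t^2,\label{eq:a}\\
\PP|\tx_t|^2&\le C\bigl(e^{-\gamma t}\,\PP|\tx_0|^2+\hbar+\varepsilon_t\bigr),\label{eq:b}\\
\PP|\hat x_t-\pi_t(\x)|^2&\le C\bigl(\hbar^2+e^{-\gamma t}+\varepsilon_t\bigr),\label{eq:c}\\
\PP|\Sigma_t-\hbar P_t|&\le C\bigl(\hbar^3+e^{-\gamma t}+\varepsilon_t\bigr)^{1/2}.\label{eq:d}
\end{align}
The constant $C$ depends also on the moment bounds.
\end{theorem}

\begin{proof}
The bounds on $P_t$ are in Lemma \ref{lem:Ric}, and \eqref{eq:a} follows from Lemma \ref{lem:record}. The other left-hand sides are bounded by \eqref{eq:apriori}, so we may assume $\varepsilon_t\le1$. By \eqref{eq:apriori}, \eqref{eq:a} and the Cauchy--Schwarz inequality, the event $\{\tau\le t\}$ contributes at most $C\varepsilon_t$ to each of them. Then \eqref{eq:b} follows from \eqref{eq:mom} with $m=1$.

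Let $\varrho=\EQ[\|\psi_t\|^2\mid\Y_t]$, the density of $\PP$ on $\Y_t$. On $\{t<\tau\}$, \eqref{eq:pair} and Lemma \ref{lem:null} give
\begin{align*}
\varrho\,(\pi_t(\x)-\hat x_t)&=\sqrt\hbar\;\EQ[\re\langle\psi_t,\zeta_t\rangle\mid\Y_t],\\
\varrho\,(\Sigma_t-\hbar P_t)_{ij}&=\hbar\,\EQ[\re\langle\xi_j\psi_t,\zeta_{t,i}\rangle\mid\Y_t].
\end{align*}
The first identity implies $\varrho\,|\pi_t(\x)-\hat x_t|^2\le\hbar\,\EQ[\|\zeta_t\|^2\mid\Y_t]$, so Lemma \ref{lem:zeta} gives \eqref{eq:c}. The second implies
\[
\PP\bigl(|\Sigma_t-\hbar P_t|\one_{t<\tau}\bigr)\le C\bigl(\PP|\tx_t|^2\bigr)^{1/2}\Bigl(\hbar\,\EQ\bigl(\|\zeta_t\|^2\one_{t<\tau}\bigr)\Bigr)^{1/2},
\]
and \eqref{eq:d} follows from \eqref{eq:b} and Lemma \ref{lem:zeta}.
\end{proof}

\begin{remark}\label{rem:ratio}
By orthogonality, $\PP|\tx_t|^2=\PP|\x_t-\pi_t(\x)|^2+\PP|\hat x_t-\pi_t(\x)|^2$. The first term on the right is at least $n\hbar$, by the uncertainty relation. Suppose that $\PP\{|\tx_0|>\delta\}$ is exponentially small in $1/\hbar$, as it is for a coherent state centred within $\delta/2$ of $\hat x_0$. Then Theorem \ref{thm:main} gives \eqref{eq:ratio} for $C\log(1/\hbar)\le t\le e^{c/\hbar}$, with a smaller $c$. The admissible initial error $\delta$ does not shrink with $\hbar$.
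\end{remark}

\subsection{A restarted filter for arbitrary initial states and all times}

We now remove the initial estimate and the time horizon, under one more condition on the classical system.

\begin{assumption}[Distinguishability]\label{B3}
Every trajectory that is bounded on $t\le0$ lies in $\cK$. Two such trajectories with the same output $h(z(t))$ for all $t\le0$ coincide.
\end{assumption}

\begin{lemma}\label{lem:ball}
Under \ref{B1}, $\PP\{|\x_t|>r_0\}\le C(e^{-ct}+e^{-c/\hbar})$ for a sufficiently large constant $r_0$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:concave} with $V=|\x|^2/\hbar$ and with $\cL$ in place of $\partial_t+\tilde\cL$. The terms that commute with $N$ drop out. So $\hbar\mathcal P_\theta$ is a polynomial in $\x$ of degree at most $2\nu$, whose coefficients have bounded second derivatives in $\theta$. It vanishes at $\theta=0$, where its derivative is $\cL(N)$. By Lemma \ref{lem:N},
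\[
\hbar\mathcal P_\theta\le\theta(C-cN^\nu)+C\theta^2N^\nu .
\]
For small $\theta$ we obtain \eqref{eq:diss} with $\omega(v)=C/\hbar-3\gamma'v$ and some $\gamma'>0$.

Use the level $u_s=r_0^2e^{\gamma'(t-s)}/\hbar$. For large $r_0$ we have $\omega(v)+\gamma'u_s\le0$ whenever $v\ge u_s/2$. As in Proposition \ref{prop:tail}, the drift of $g(V-u_s)$ is at most $Ce^{-\theta u_s/4}$, and
\[
\PP\{|\x_t|>r_0\}\le2\PP\{|\x_0|^2>\tfrac12r_0^2e^{\gamma't}\}+Ce^{-c/\hbar}.
\]
Markov's inequality completes the proof.
\end{proof}

The filter will be restarted from a rough fit of the recent record, as in moving horizon estimation \cite{MM}. Let $\mathcal B$ be the closed ball of radius $2r_0$, which is forward invariant when $r_0$ is large. For $z\in\mathcal B$ put $Y^z_t=\int_0^th(\Phi_sz)\,ds$. Under \ref{B1}--\ref{B3} there are $t_0,\eta_0>0$ such that $\Phi_{t_0}(\mathcal B)\subset\cK$ and, for $z,z'\in\mathcal B$,
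\begin{equation}\label{eq:sep}
\sup_{t\le t_0}|Y^z_t-Y^{z'}_t|\le3\eta_0\quad\Longrightarrow\quad|\Phi_{t_0}z-\Phi_{t_0}z'|\le\delta/2 .
\end{equation}
Indeed, the compact sets $\Phi_t(\mathcal B)$ decrease to an invariant set. This set lies in $\cK$ by \ref{B3}, and hence in $\operatorname{int}\cK$. If \eqref{eq:sep} failed along a sequence $t_0\to\infty$, $\eta_0\to0$, shifting the final times to $0$ and taking a limit would contradict \ref{B3}.

Choose a finite set $\mathcal Z\subset\mathcal B$ such that every $Y^z$, $z\in\mathcal B$, is within $\eta_0$ of some $Y^{z'}$, $z'\in\mathcal Z$, on $[0,t_0]$. For $s\ge t_0$, let $z_*\in\mathcal Z$ minimize $\sup_{t\le t_0}|y_{s-t_0+t}-y_{s-t_0}-Y^z_t|$, with a fixed rule for ties. Put $\check x_s=\Phi_{t_0}z_*\in\cK$. None of $t_0$, $\eta_0$ and $\mathcal Z$ depends on $\hbar$.

\begin{lemma}\label{lem:coarse}
For every $m$ and every $s\ge t_0$, $\PP\{|\x_s-\check x_s|>\delta\}\le C_m\hbar^m+Ce^{-cs}$.
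\end{lemma}

\begin{proof}
By the linearity and the Markov property of \eqref{eq:SSE}, this probability equals $\Tr(\rho\,\mathsf E)$. Here $\rho$ is the unconditional state at time $s-t_0$, and $0\le\mathsf E\le1$ is an operator that does not depend on $s$ or $\rho$.

We first bound $\langle z|\mathsf E|z\rangle$ for $z\in\mathcal B$. Start the system in $|z\rangle$ and apply Section \ref{sec:conv} with $K=0$, $\hat x_t=\Phi_tz$ and $\tau=t_0+1$. On this finite interval, the equation in Step 4 of Lemma \ref{lem:Ric} supplies $\Lambda$, uniformly in $z$. With zero gain, $\tilde\cL$ does not depend on the detection scheme, so we may compute it as if all channels were unobserved. Lemma \ref{lem:record} does not use $R>0$. The count rates may therefore vanish here.

For any value of the threshold in \eqref{eq:eps}, the coherent state has $\varepsilon\le C_m\hbar^m$ for all $m$. By \eqref{eq:mom}, all moments of $V_{t_0}$ are bounded. By Lemma \ref{lem:record} with $\Theta=I$, we have $\sup_{t\le t_0}|y_t-Y^z_t|\le\eta_0$ outside an event of probability $C_m\hbar^m$. In that case \eqref{eq:sep} gives $d:=|\check x_{t_0}-\Phi_{t_0}z|\le\delta/2$, and
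\[
\one_{|\x-\check x_{t_0}|>\delta}\le C_m\bigl(|\x-\check x_{t_0}|^2-d^2\bigr)^{2m}\le C_m\hbar^mV_{t_0}^{2m}.
\]
The last step uses \eqref{eq:ladder}: the bracket is $\sqrt\hbar$ times a quadratic polynomial in $\xi$ with bounded coefficients. Thus $\langle z|\mathsf E|z\rangle\le C_m\hbar^m$ on $\mathcal B$.

Let $\Pi$ be the projection onto $|\x|\le r_0$. The operator $(2\pi\hbar)^{-n}\int_{\mathcal B}|z\rangle\langle z|\,dz$ is a function of the total photon number $j$. Its eigenvalue is the probability that a Gamma variable of shape $j+n$ and unit scale is at most $2r_0^2/\hbar$. On the range of $\Pi$ we have $j+n\le r_0^2/\hbar$, so this eigenvalue is at least $\frac12$. Hence $\Tr(\Pi\mathsf E)\le C_m\hbar^{m-n}$. Finally, $\mathsf E\le2\Pi\mathsf E\Pi+2(1-\Pi)$ gives
\[
\Tr(\rho\,\mathsf E)\le2\Tr(\Pi\mathsf E)+2\Tr(\rho(1-\Pi)).
\]
Since $m$ is arbitrary, Lemma \ref{lem:ball} completes the proof.
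\end{proof}

Let $t_\hbar=C_*\log(1/\hbar)$. At each time $jt_\hbar$, $j\ge1$, start a copy of the stopped filter \eqref{eq:EKF} from $(\check x_{jt_\hbar},I/2)$. Report this copy on the interval $[(j+1)t_\hbar,(j+2)t_\hbar)$. At most two copies run at any time. Denote the reported values by $\hat x^{\rm r}_t$ and $P^{\rm r}_t$, and the conditional second moment of $\x-\hat x^{\rm r}_t$ by $\Sigma^{\rm r}_t$.

\begin{theorem}\label{thm:global}
Assume \ref{B1}--\ref{B3}. Let $C_*$ be a sufficiently large constant and let $\hbar$ be sufficiently small. For every initial state with bounded moments and every $t\ge2t_\hbar$,
\begin{gather*}
\PP|\hat x^{\rm r}_t-\pi_t(\x)|^2\le C\hbar^2,\qquad \PP|\Sigma^{\rm r}_t-\hbar P^{\rm r}_t|\le C\hbar^{3/2},\\
\PP|\x_t-\hat x^{\rm r}_t|^2\le(1+C\hbar)\,\PP|\x_t-\pi_t(\x)|^2\le C'\hbar .
\end{gather*}
Here $\pi_t$ is the optimal filter that uses the true initial state and the whole observed record.
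\end{theorem}

\begin{proof}
Let $s=jt_\hbar$. Take $s$ as the initial time, with initial vector $\psi_s/\|\psi_s\|$ under $\PP$ and initial $\sigma$-fields $\Y_s\subset\mathscr F_s$. By \eqref{eq:apriori}, the moments are bounded uniformly in $j$. For large $C_*$, Lemma \ref{lem:coarse} gives $\varepsilon\le C\hbar^{16}$, and also $e^{-\gamma t_\hbar}\le\hbar^3$. For elapsed times $t'\in[t_\hbar,2t_\hbar]$ we then have $e^{-\gamma t'}+\varepsilon_{t'}\le C\hbar^3$. Apply Theorem \ref{thm:main} and the orthogonality relation of Remark \ref{rem:ratio}.
\end{proof}

\section{Application Examples}

Write $\sa_j=(q_j+ip_j)/\sqrt2$, which is $\sqrt\hbar$ times the usual annihilation operator.

\subsection{Networks of Kerr cavities}

Consider
\[
\HH=\sum_jU_j\sa_j^{*2}\sa_j^2+\sum_{j,k}\Omega_{jk}\sa_j^*\sa_k+\sum_j(\bar d_j\sa_j+d_j\sa_j^*),
\]
with $U_j$ real and $\Omega$ Hermitian. Mode $j$ loses photons at a rate $\gamma_j>0$, divided among homodyned and unobserved channels. The first two sums commute with $N$, so \ref{B1} holds with $\nu=1$. Take $\cK$ to be a large ball. Assumptions \ref{B2} and \ref{B3} hold in each of the following cases.

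\begin{enumerate}
\item There is no drive, as in the first example of \cite{EWP}. The only trajectory bounded on $t\le0$ is then $z=0$, and $F(0)+F(0)^\top<0$.
\item Both quadratures of every mode are detected, with any positive efficiency. Then $h$ is linear and injective. The parameters are arbitrary, so multistable and chaotic regimes are included.
\item Every $q_j$ is detected with positive efficiency, all $U_j\ge0$, and the real part of the matrix $\Omega$ is positive definite. The output determines $q$, and therefore $\partial_{p_j}\mathcal E=\dot q_j+\gamma_jq_j/2$. Since $\nabla_p^2\mathcal E>0$, it determines $p$. The same argument applies to \eqref{eq:invisible}.
\end{enumerate}

\subsection{Homodyne detection together with photon counting}

Take one mode with $\HH=i(\bar\mu\sa^2-\mu\sa^{*2})+\bar d\sa+d\sa^*$ and loss rate $\gamma_1>4|\mu|$. Divide its output between a homodyne detector and a photon counter. This is the second example of \cite{EWP} with an added drive. Here $F+F^\top<0$, and for $d\ne0$ the unique equilibrium is not the origin. Assumptions \ref{B1}--\ref{B3} hold with $\cK$ a small ball around it. They still hold if a sufficiently small Kerr term is added, because the absorbing ball does not depend on that term and $F+F^\top$ remains negative on it. The case $d=0$ is not covered, since the classical count rate then tends to zero.

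\subsection{Sharpness of the accuracy and of the time horizon}

Take one mode, with homodyned channels $\LL_1=\sa/\sqrt2$ and $\LL_2=i\sa/\sqrt2$, and unobserved channels
\[
\LL_3=41\,\sa^*\sa\sa^*,\qquad \LL_4=\sa(\sa^*\sa)^2 .
\]
With $r=|z|^2/2$, the couplings contribute $-r+41^2r^3-r^5$ to $z^\top f$, and $h=(q,-p)$. Hence \ref{B1}--\ref{B3} hold, with $\nu=5$, both for $\HH=0$ and for $\HH=q^3/3$.

\begin{proposition}\label{prop:sharp}
Start this system in the vacuum, and the quantum EKF from $(0,I/2)$. Then $\tau=\infty$, and for small $\hbar$ the following hold.
\begin{enumerate}
\item If $\HH=q^3/3$, then $\PP|\hat x_t-\pi_t(\x)|^2\ge c\hbar^2$ for $1\le t\le e^{c/\hbar}$.
\item If $\HH=0$, then $\PP|\tx_t|^2\ge1$ for all $t\ge e^{3/\hbar}$.
\end{enumerate}
\end{proposition}

\begin{proof}
At $z=0$ we have $f=0$, $F=-I/2$ and $Q=I/2$, and $P=I/2$ gives $K=0$. So $\hat x\equiv0$ and $\tau=\infty$.

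For the first claim, \eqref{eq:mom} gives $\PP|\x_t|^{2m}\le C_m\hbar^m$ for $t\le e^{c/\hbar}$. The operator $\cL(p)+p/2+q^2$ is a fixed combination of monomials of degrees five and nine, so its expectation is $O(\hbar^{5/2})$. The uncertainty relation gives $\PP(q_t^2)\ge\hbar^2/(4\PP(p_t^2))\ge c\hbar$. Hence
\[
\tfrac d{dt}\PP(p_t)\le-\tfrac12\PP(p_t)-c\hbar,
\]
and $\PP(p_t)\le-c\hbar$ for $t\ge1$ in this range. Since $\PP(\pi_t(p))=\PP(p_t)$, Jensen's inequality proves the claim.

For the second claim, put $r_j=\hbar j$. The photon number distribution is that of a nonexplosive birth and death chain, with rate $41^2r_j^3/\hbar$ from $j-1$ to $j$ and rate $(r_j+r_j^5)/\hbar$ from $j$ to $j-1$. Let $j_*=\lceil2/\hbar\rceil$. For $1\le j\le j_*$ we have $r_j\le3$, so the reversible measure satisfies
\[
\frac{\mu_{j-1}}{\mu_j}=\frac{1+r_j^4}{41^2r_j^2}\le e^{-3}r_j^{-2}.
\]
Also $\prod_{j\le l}r_j^{-1}=\hbar^{-l}/l!\le e^{1/\hbar}$ for every $l$. Therefore
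\[
\mu_i/\mu_j\le e^{2/\hbar-3(j-i)}\qquad(i\le j\le j_*).
\]
The mean time to reach $j_*$ from $0$ is
\[
\sum_{j<j_*}\frac{\hbar}{41^2r_{j+1}^3}\sum_{i\le j}\frac{\mu_i}{\mu_j}\le C\hbar^{-2}e^{2/\hbar}.
\]
By reversibility, the chain started at $j_*$ lies in $\{i\le1/\hbar\}$ at any given time with probability at most $\sum_{i\le1/\hbar}\mu_i/\mu_{j_*}\le Ce^{-1/\hbar}$. Markov's inequality and the strong Markov property show that, for $t\ge e^{3/\hbar}$, the photon number exceeds $1/\hbar$ with probability at least $\frac12$. Since $|\x|^2=\hbar(2j+1)$ at photon number $j$, the claim follows.
\end{proof}

In the second case, the restarted filter of Theorem \ref{thm:global} has mean square error $O(\hbar)$ at all the times at which the plain quantum EKF has been shown to fail.

\section{Conclusion}

For confined polynomial bosonic systems at large photon number, detectability of the classical limit and nonvanishing count rates on a trapping region suffice for the quantum EKF to work from a small initial error. After a logarithmic transient, and for an exponentially long time, its mean square error is optimal up to a factor $1+O(\hbar)$. The examples show that the orders of both the excess error and the horizon are attained. When the region contains the attractor and the classical output separates the trajectories on it, periodic restarts give the same accuracy for all later times, from any initial state with bounded moments. The constants $\hbar_0$ and $\delta$ come partly from compactness arguments, and we have not computed them for particular devices.

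\end{document}
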